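\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Uad}{\mathcal U_{\mathrm{ad}}}

\title{A Short Proof of the Second-Order Necessary Condition\\
for Optimal Control with Recursive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the second-order maximum principle of Dong and Meng for singular optimal controls with a recursive cost. As in their theorem, the control domain need not be convex, the diffusion does not depend on the control, and the coefficients have bounded first and second derivatives in the state and cost variables. The proof uses no variational equations. One Taylor expansion, inserted in an exact formula for the cost increment, shows that a suitable spike lowers the cost if the condition fails.
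\end{abstract}

\section{Introduction}

Let $T>0$, and let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with its augmented natural filtration. A control $u(\cdot)$ with values in a nonempty set $U\subset\R^m$ determines an $\R^n$-valued state $x$ and a cost process $(y,z)$, with values in $\R\times\R^d$, through
\begin{align}
x(t)&=x_0+\int_0^t b(s,x(s),u(s))\,ds+\int_0^t\sigma(s,x(s))\,dW_s,\label{sde}\\
y(t)&=h(x(T))+\int_t^T f(s,x(s),y(s),z(s),u(s))\,ds-\int_t^T z(s)\,dW_s.\label{bsde}
\end{align}
The second equation is a backward stochastic differential equation (BSDE), and $J(u):=y(0)$ is the recursive cost of $u$.

\begin{definition}
The set $\Uad$ of admissible controls consists of the predictable $U$-valued processes $u$ with $\sup_{t\le T}\E|u(t)|^8<\infty$.
\end{definition}

\begin{problem}\label{prob}
Minimize $J$ over $\Uad$.
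\end{problem}

Suppose that an optimal control $\bar u$ is switched to a value $v$ for a time of length $\eps$. The term of order $\eps$ in the change of cost is governed by the increment of the Hamiltonian, and its sign gives the Pontryagin maximum principle. If this increment vanishes, $\bar u$ is called singular, and one has to examine the term of order $\eps^2$.

The deterministic theory of singular controls is surveyed by Gabasov and Kirillova \cite{GK}. Tang \cite{Tang} obtained a pointwise second-order condition for \eqref{sde} with a non-recursive cost. Guo and Xiong \cite{GX} treated mean-field systems, and Zhang and Zhang \cite{ZZ} treated control-dependent diffusions under further regularity assumptions. For recursive costs, Hu \cite{Hu} found the two adjoint equations and proved the general first-order principle. Dong and Meng \cite[Theorem 2]{DM} then extended Tang's condition to Problem \ref{prob}. A different condition, for convex $U$ and controls singular in the classical sense, was derived by L.~Zhang \cite{Zh} using Malliavin calculus.

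The proof in \cite{DM} introduces two variational equations for the state and two for the cost, estimates the successive errors, and obtains an integral inequality by duality. It makes this inequality pointwise through a representation of the first variation, Lebesgue points, countable generating families of the filtration and a martingale limit. The first-order part also uses vector-valued measure theory. We are not aware of an earlier simplification of this proof.

The present paper proves the same theorem without any of these steps. It rests on two observations.
\begin{itemize}
\item Substitute $\bar y+\ip p\xi+\frac12\ip{P\xi}\xi$ into \eqref{bsde}, where $p,P$ are the adjoint processes and $\xi=x-\bar x$ is the \emph{exact} state increment. The residual is an explicit function of $\xi$. The adjoint equations say that, for the control $\bar u$, it vanishes to second order at $\xi=0$. The cost increment is the integral of the residual against a positive weight, plus a terminal error.
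\item If the second-order condition fails, one can place the spike on a random set where the leading term is negative \emph{path by path}. The weight then never has to be identified or shown to converge, and the pigeonhole principle is enough to locate the spike.
\end{itemize}

Several ingredients are borrowed. Increment formulas are a classical tool for singular controls; see \cite{GK}, and \cite{MM} for a stochastic use. Quadratic test functions along a trajectory appear in differential dynamic programming \cite{JM}. Our test function is Hu's expansion \cite{Hu} with $\xi$ in place of the variations, and its link with the value function is studied by Nie, Shi and Wu \cite{NSW}. The positive weight comes from the linearization that proves the BSDE comparison theorem \cite{EPQ}. Closest in technique are Ji and Xu \cite{JX}, who estimate the difference of two recursive costs by means of both adjoint processes, a change of measure and BMO estimates, in order to analyze a successive approximation algorithm. Selecting a spike interval by averaging is also familiar from such algorithms \cite{CL}. Our contribution is to combine these devices with the pathwise sign argument.

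Section 2 gives the assumptions and the theorem. Section 3 expands the cost, Section 4 completes the proof, and Section 5 works out an example.

\section{Formulation of the Problem and the Main Result}

\subsection{Notations}

Vectors are columns, gradients are rows, and $A^*$ is the transpose of $A$. The columns of $\sigma$ are $\sigma^1,\dots,\sigma^d$, and \emph{an index $j$ repeated in a product is summed from $1$ to $d$}. For $p\in\R^n$ we write $p^*b_{xx}=\sum_ip_i(b_i)_{xx}$, and likewise for $\sigma^j$. The Hessian of $f$ in $(x,y,z)$ is $D^2f$. We denote by $\|\cdot\|_k$ the norm of $L^k(\Omega)$, $k<\infty$, and by $\mu$ the measure $dt\otimes d\mathbb P$. We take predictable versions of all adapted processes. Constants $C$ may vary from line to line but never depend on $\eps$.

\subsection{Basic Assumptions}

\begin{assumption}\label{A1}
The functions $b,\sigma,f,h$ are Borel, continuous in $u$, and continuously differentiable in $(x,y,z)$. These derivatives are bounded, and the functions have at most linear growth in $(x,y,z,u)$, uniformly in $t$.
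\end{assumption}

\begin{assumption}\label{A2}
The first derivatives above are continuous in $u$. The functions $b,\sigma,f,h$ are twice differentiable in $(x,y,z)$, with bounded Borel second derivatives.
\end{assumption}

These are the hypotheses of \cite{DM}, except that we do not need the second derivatives to be continuous. The bound on second derivatives there is read as applying to all of $D^2f$, which enters the second adjoint equation of that paper.

Apart from basic stochastic calculus, we use only the following standard facts.

\begin{lemma}\label{std}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] Let $d\xi=\beta\,dt+\eta\,dW$ be an It\^o process with deterministic $\xi(0)$. If $|\beta|\le a+C_0|\xi|$ and $|\eta|\le C_0|\xi|$ for a process $a\ge0$, then
\[
\Big\|\sup_{t\le T}|\xi(t)|\Big\|_k\le C\Big(|\xi(0)|+\Big\|\int_0^Ta\,dt\Big\|_k\Big),
\]
where $C$ depends only on $k,C_0,T$ and the dimensions.
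\item[(b)] Consider a vector-valued BSDE whose generator $g(t,y,z)$ is progressively measurable and uniformly Lipschitz in $(y,z)$. If its terminal value and $\int_0^T|g(t,0,0)|\,dt$ lie in $L^k$, then it has a unique solution with $\sup_t|y(t)|$ and $(\int_0^T|z|^2dt)^{1/2}$ in $L^k$.
\end{enumerate}
\end{lemma}

Part (a) follows by localization from the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities. Part (b) is contained in \cite[Theorem 4.2]{BDHPS}. In particular, for $u\in\Uad$ the system \eqref{sde}--\eqref{bsde} has a unique solution, with these moments finite for $k=8$.

\subsection{The Main Result}

Fix an optimal control $\bar u$, with state and cost processes $(\bar x,\bar y,\bar z)$. The Hamiltonian is
\[
H(t,x,y,z,v,p,q):=\ip p{b(t,x,v)}+\ip{q^j}{\sigma^j(t,x)}+f(t,x,y,z,v).
\]
If $\varphi$ is a coefficient, $H$, or a derivative of one of them, then $\varphi(t;v)$ denotes its value at the control $v$, along $(\bar x,\bar y,\bar z)$ and the adjoint pair $(p,q)$ below. We put $\bar\varphi(t):=\varphi(t;\bar u(t))$ and $\delta\varphi(t;v):=\varphi(t;v)-\bar\varphi(t)$, and often omit $t$. The same conventions apply to
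\[
G(t;v):=H_x(t;v)+f_y(t;v)\,p^*+f_{z^j}(t;v)\,(\pi^j)^*,
\qquad \pi^j:=(\bar\sigma^j_x)^*p+q^j.
\]
The adjoint equations of \cite{Hu,DM}, with their terms regrouped, are
\begin{align}
dp&=-\bar G^*\,dt+q^j\,dW^j, & p(T)&=h_x^*(\bar x(T)),\label{adj1}\\
dP&=-F\,dt+Q^j\,dW^j, & P(T)&=h_{xx}(\bar x(T)).\label{adj2}
\end{align}
Here
\begin{equation}\label{F}
\begin{split}
F:={}&\big[\Lambda\,D^2\bar f\,\Lambda^*+\bar f_yP+\bar f_{z^j}\Pi^j\big]
+\big[p^*\bar b_{xx}+P\bar b_x+\bar b_x^*P\big]\\
&+\big[(q^j)^*\bar\sigma^j_{xx}+Q^j\bar\sigma^j_x+(\bar\sigma^j_x)^*Q^j\big]
+\big[(\bar\sigma^j_x)^*P\bar\sigma^j_x\big],
\end{split}
\end{equation}
with $\Lambda:=[I_n,p,\pi^1,\dots,\pi^d]$ and $\Pi^j:=Q^j+p^*\bar\sigma^j_{xx}+P\bar\sigma^j_x+(\bar\sigma^j_x)^*P$.

Both equations are linear, with bounded coefficients and bounded terminal values. The free term is bounded in \eqref{adj1}, and is at most $C(1+|p|^2+|q|^2)$ in \eqref{adj2}. Put $M:=1+|p|+|q|+|P|+|Q|$. Applying Lemma \ref{std}(b) first to \eqref{adj1} and then to \eqref{adj2}, we obtain unique solutions, and
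\begin{equation}\label{M}
\int_0^TM(t)^2\,dt\in L^k\quad\text{for every }k.
\end{equation}
By uniqueness, $P$ and the $Q^j$ are symmetric.

\begin{definition}
The control $\bar u$ is singular on a nonempty set $V\subset U$ if $\delta H(t;v)=0$ $\mu$-a.e.\ for each $v\in V$.
\end{definition}

\begin{theorem}[Dong and Meng]\label{main}
Under Assumptions \ref{A1} and \ref{A2}, let $\bar u$ be optimal for Problem \ref{prob} and singular on $V$. Then there is a set $I_0\subset[0,T]$ of full measure such that, for each $t\in I_0$, almost surely,
\begin{align}
\delta H(t;v)&\ge0\qquad\text{for all }v\in U,\label{first}\\
\big(\delta G(t;v)+\delta b^*(t;v)P(t)\big)\,\delta b(t;v)&\ge0\qquad\text{for all }v\in V.\label{second}
\end{align}
\end{theorem}

From now on we write $S(t;v):=\delta G(t;v)+\delta b^*(t;v)P(t)$. Note that $\delta H$, $\delta b$ and $S$ vanish at $v=\bar u(t)$.

\section{Second Order Taylor Expansion}

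For a vector $\xi\in\R^n$ and $v\in U$, define
\begin{align*}
\beta(t,\xi,v)&:=b(t,\bar x+\xi,v)-\bar b,\qquad
\eta^j(t,\xi):=\sigma^j(t,\bar x+\xi)-\bar\sigma^j,\\
Y(t,\xi)&:=\bar y+\ip p\xi+\tfrac12\ip{P\xi}\xi,\\
Z^j(t,\xi)&:=\bar z^j+\ip{q^j}\xi+\tfrac12\ip{Q^j\xi}\xi+\ip{p+P\xi}{\eta^j},
\end{align*}
and the residual
\begin{equation}\label{R}
\begin{split}
R(t,\xi,v):={}&f(t,\bar x+\xi,Y,Z,v)+\ip{p+P\xi}\beta+\ip{q^j+Q^j\xi}{\eta^j}+\tfrac12\ip{P\eta^j}{\eta^j}\\
&-\bar f-\bar G\xi-\tfrac12\ip{F\xi}\xi .
\end{split}
\end{equation}
These definitions come from It\^o's product rule. If $x$ is the state of a control $u$ and $\xi(t):=x(t)-\bar x(t)$, then $d\xi=\beta\,dt+\eta^jdW^j$. Together with \eqref{bsde}--\eqref{adj2} this gives
\begin{equation}\label{ito}
d\,Y(t,\xi(t))=\big[R-f(t,x,Y,Z,u)\big]dt+Z^j\,dW^j,
\end{equation}
where all functions are evaluated at $(t,\xi(t),u(t))$.

The next lemma is ordinary calculus, with $(t,\omega)$ fixed.

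\begin{lemma}\label{taylor}
Under Assumptions \ref{A1} and \ref{A2}, define $r$ and $r_0$, both zero at $\xi=0$, by
\begin{align*}
R(t,\xi,v)&=\delta H(t;v)+S(t;v)\,\xi+|\xi|^2r(t,\xi,v),\\
h(\bar x(T)+\xi)-Y(T,\xi)&=|\xi|^2r_0(\xi).
\end{align*}
Then $|r|\le CM(t)^2(1+|\xi|)^2$ uniformly in $v$, and $|r_0|\le C$. Moreover, $r(t,\xi,\bar u(t))\to0$ and $r_0(\xi)\to0$ as $\xi\to0$.
\end{lemma}

\begin{proof}
The claims on $r_0$ hold because $Y(T,\cdot)$ is the second-order Taylor polynomial of $h$ at $\bar x(T)$. At $\xi=0$ we have $\beta=\delta b(t;v)$, $\eta^j=0$, and
\[
(Y,Y_\xi,Y_{\xi\xi})=(\bar y,p^*,P),\qquad
(Z^j,Z^j_\xi,Z^j_{\xi\xi})=(\bar z^j,(\pi^j)^*,\Pi^j).
\]
Hence $R(t,0,v)=\delta H(t;v)$ and, by the chain rule,
\[
R_\xi(t,0,v)=G(t;v)+\delta b^*(t;v)P-\bar G=S(t;v).
\]
For $v=\bar u(t)$, the Hessians at $\xi=0$ of the first four terms of \eqref{R} are the four brackets of \eqref{F}, in the same order. Thus $R_{\xi\xi}(t,0,\bar u(t))=0$, and Taylor's formula with Peano remainder gives $r(t,\xi,\bar u(t))\to0$.

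For arbitrary $\xi$ and $v$, the first two $\xi$-derivatives of $\beta$ and $\eta^j$ are bounded, and $|\eta^j|\le C|\xi|$. So the first two $\xi$-derivatives of $Y$ and $Z$ are at most $CM(1+|\xi|)$. Also $|F|\le CM^2$. Finally, $\beta$ does not occur undifferentiated in $R_{\xi\xi}$, since its factor $p+P\xi$ is affine. Therefore $|R_{\xi\xi}|\le CM^2(1+|\xi|)^2$, and the Lagrange remainder gives the bound on $r$.
\end{proof}

In what follows, $\eps$ tends to zero along the sequence $T/2,\,T/4,\,T/8,\dots$

\begin{lemma}\label{cost}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $u^\eps\in\Uad$ agree with $\bar u$ outside a deterministic interval $\Delta_\eps$ of length $\eps$, and suppose that $\delta b(t;u^\eps(t))$ and $S(t;u^\eps(t))$ are bounded uniformly in $(t,\omega,\eps)$. Then
\begin{equation}\label{exp}
J(u^\eps)-J(\bar u)=\E\int_0^T\gamma^\eps(t)\Big[\delta H(t;u^\eps(t))+S(t;u^\eps(t))\int_0^t\delta b(s;u^\eps(s))\,ds\Big]dt+o(\eps^2),
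\end{equation}
where the $\gamma^\eps$ are positive continuous processes such that $\sup_t\gamma^\eps$ and $\sup_t(1/\gamma^\eps)$ are bounded in every $L^k$, uniformly in $\eps$.
\end{lemma}

\begin{proof}
Let $(x,y,z)$ correspond to $u^\eps$. Put $\xi(t):=x(t)-\bar x(t)$ and $X_\eps:=\sup_t|\xi(t)|$.

\emph{Step 1: the state.} Since $|\beta-\delta b(t;u^\eps(t))|+|\eta|\le C|\xi|$, Lemma \ref{std}(a) gives
\begin{equation}\label{X}
\|X_\eps\|_k=O(\eps)\quad\text{for every }k.
\end{equation}
The process $\xi$ vanishes up to the left endpoint of $\Delta_\eps$. So the same inequality and the It\^o isometry give
\begin{equation}\label{short}
\Big\|\xi(t)-\int_0^t\delta b(s;u^\eps(s))\,ds\Big\|_2\le C(\eps+\sqrt\eps)\|X_\eps\|_2\le C\eps^{3/2},\qquad t\in\Delta_\eps.
\end{equation}

\emph{Step 2: an exact formula.} Put $\hat y:=y-Y(t,\xi(t))$ and $\hat z:=z-Z(t,\xi(t))$. Then
\[
f(t,x,y,z,u^\eps)-f(t,x,Y,Z,u^\eps)=\alpha\hat y+\kappa^j\hat z^j,
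\]
where $\alpha$ and $\kappa^j$ are the averages of $f_y$ and $f_{z^j}$ over the segment from $(Y,Z)$ to $(y,z)$. They are predictable and bounded uniformly in $\eps$. Subtracting \eqref{ito} from the equation for $y$, we get
\[
d\hat y=-(\alpha\hat y+\kappa^j\hat z^j+R)\,dt+\hat z^jdW^j.
\]
Let $d\gamma^\eps=\gamma^\eps(\alpha\,dt+\kappa^jdW^j)$ with $\gamma^\eps(0)=1$. This exponential and its reciprocal solve linear equations with bounded coefficients, so Lemma \ref{std}(a) gives the stated moment bounds. By the product rule,
\[
d(\gamma^\eps\hat y)=-\gamma^\eps R\,dt+\gamma^\eps(\hat z^j+\kappa^j\hat y)\,dW^j.
\]
We have $\hat y,\hat z\in L^2(\mu)$, by \eqref{M}, \eqref{X} and the bound $|Y-\bar y|+|Z-\bar z|\le CM(1+X_\eps)^2$. As $\sup_t\gamma^\eps\in L^2$, the BDG inequality shows that the stochastic integral is a martingale. Since $\hat y(0)=J(u^\eps)-J(\bar u)$, we obtain
\begin{equation}\label{exact}
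J(u^\eps)-J(\bar u)=\E\Big[\gamma^\eps(T)\,|\xi(T)|^2r_0(\xi(T))+\int_0^T\gamma^\eps(t)\,R(t,\xi(t),u^\eps(t))\,dt\Big].
\end{equation}

\emph{Step 3: the remainders.} Insert Lemma \ref{taylor} in \eqref{exact}. The terms containing $r_0$ and $r$ are bounded in absolute value by $\E[(\sup_t\gamma^\eps)X_\eps^2\rho_\eps]\le C\eps^2\|\rho_\eps\|_2$, where
\[
\rho_\eps:=|r_0(\xi(T))|+\int_0^T|r(t,\xi(t),u^\eps(t))|\,dt\le C+C(1+X_\eps)^2\int_0^TM^2dt.
\]
The values of $\eps$ are summable. Hence $X_\eps\to0$ a.s.\ by \eqref{X}, and a.e.\ $t$ lies in only finitely many $\Delta_\eps$, so that $u^\eps(t)=\bar u(t)$ eventually. Lemma \ref{taylor} and dominated convergence in $t$ now give $\rho_\eps\to0$ a.s. As $\rho_\eps$ is bounded in $L^4$, also $\|\rho_\eps\|_2\to0$. These terms are therefore $o(\eps^2)$.

It remains to replace $\xi(t)$ by $\int_0^t\delta b(s;u^\eps(s))\,ds$ in the term $S\xi$. The factor $S(t;u^\eps(t))$ is bounded and vanishes outside $\Delta_\eps$, so by \eqref{short} the error is $O(\eps^{5/2})$.
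\end{proof}

\section{Proof of the Main Result}

Fix $v\in U$, and abbreviate $\delta H(t;v)$, $\delta b(t;v)$, $S(t;v)$ to $\delta H(t)$, $\delta b(t)$, $S(t)$. Both conditions are proved with the following spike.

Let $B\subset[0,T]\times\Omega$ be a predictable set with $\mu(B)>0$ on which $\delta b$ and $S$ are bounded. Divide $[0,T]$ into $T/\eps$ intervals of length $\eps$. For at least one of them, call it $\Delta_\eps$, the set $B_\eps:=B\cap(\Delta_\eps\times\Omega)$ has measure at least $\eps\mu(B)/T$. Let $\chi_\eps$ be the indicator of $B_\eps$, and put
\[
u^\eps:=v\chi_\eps+\bar u(1-\chi_\eps),\qquad L_\eps:=\int_0^T\chi_\eps(t)\,dt\le\eps.
\]
These controls are admissible and Lemma \ref{cost} applies to them. Let $\Gamma_\eps:=\min_t\gamma^\eps(t)$. Since $\E L_\eps=\mu(B_\eps)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{lower}
\E[\Gamma_\eps L_\eps^2]\ge\frac{(\E L_\eps)^2}{\E[1/\Gamma_\eps]}\ge c_0\eps^2,
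\end{equation}
with $c_0>0$ independent of $\eps$.

\subsection{First Order Condition}

We claim that
\begin{equation}\label{null1}
\mu\{\delta H<0\}=0.
\end{equation}
Otherwise $B:=\{\delta H\le-1/N,\ |\delta b|+|S|\le N\}$ has positive measure for some $N$. By \eqref{exp}, \eqref{lower} and $L_\eps\ge L_\eps^2/\eps$,
\[
J(u^\eps)-J(\bar u)\le-\frac1N\E[\Gamma_\eps L_\eps]+O(\eps^2)\le-\frac{c_0}N\,\eps+O(\eps^2).
\]
This is negative for small $\eps$, contradicting optimality.

\subsection{Second Order Condition}

We claim that
\begin{equation}\label{null2}
\mu\{\delta H=0,\ S\,\delta b<0\}=0.
\end{equation}
Consider the pairs of a row vector $\ell$ and a column vector $a$ with $\ell a<0$. Each has a bounded open neighborhood $O\times O'$ on which the product is at most some negative constant, and countably many such neighborhoods cover all these pairs. So if \eqref{null2} fails, there are bounded open sets $O,O'$ and $c>0$ such that $\ell a\le-c$ on $O\times O'$ and the predictable set
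\[
B:=\{\delta H=0,\ S\in O,\ \delta b\in O'\}
\]
has positive measure. Because $O\times O'$ is a product, the sign persists at \emph{different} times:
\[
S(t,\omega)\,\delta b(s,\omega)\le-c\qquad\text{whenever }(t,\omega)\in B\text{ and }(s,\omega)\in B.
\]
For this $B$ the Hamiltonian term in \eqref{exp} vanishes. Using $\int_0^T\!\int_0^t\chi_\eps(t)\chi_\eps(s)\,ds\,dt=L_\eps^2/2$ and then \eqref{lower}, we find
\begin{align*}
J(u^\eps)-J(\bar u)
&=\E\int_0^T\!\!\int_0^t\gamma^\eps(t)\,\chi_\eps(t)\chi_\eps(s)\,S(t)\,\delta b(s)\,ds\,dt+o(\eps^2)\\
&\le-\frac c2\,\E[\Gamma_\eps L_\eps^2]+o(\eps^2)\le-\frac{cc_0}2\,\eps^2+o(\eps^2).
\end{align*}
This contradicts optimality and proves \eqref{null2}.

If $v\in V$, then $\delta H=0$ $\mu$-a.e., so \eqref{null2} says that $S\,\delta b\ge0$ $\mu$-a.e. Apply this to a countable dense subset of $V$, and \eqref{null1} to a countable dense subset of $U$. Since $\delta H$, $\delta b$ and $S$ are continuous in $v$, both \eqref{first} and \eqref{second} hold outside a single $\mu$-null set. Fubini's theorem gives $I_0$, and Theorem \ref{main} is proved. \qed

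\begin{remark}
Singularity on $V$ was used only in the last paragraph. Thus, under Assumptions \ref{A1} and \ref{A2}, for any optimal control and any $v\in U$, the inequality in \eqref{second} holds $\mu$-a.e.\ on the set where $\delta H(t;v)=0$.
\end{remark}

\section{An Example}

In this example the second-order condition comes entirely from the dependence of $f$ on $z$. Take $n=d=1$, $U=\{0,1\}$, $\lambda\in\R$, and
\[
dx=u\,dt+x\,dW,\quad x(0)=0,\qquad f=u(\lambda z-1),\qquad h(x)=x.
\]
Both assumptions hold. Along the candidate $\bar u\equiv0$ we have $\bar x=\bar y=\bar z=0$, $p=1$ and $q=P=Q=0$. Hence $\delta H\equiv0$, and the first-order condition holds for every $\lambda$. On the other hand $S(t;1)\,\delta b(t;1)=\lambda$, so Theorem \ref{main} shows that $\bar u$ is not optimal when $\lambda<0$.

Here $Y=Z=\xi$, $R=\lambda v\xi$ and $r_0=0$. The computation leading to \eqref{exact} applies to every admissible $u$ and gives
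\[
J(u)=\lambda\,\E\int_0^T\gamma(t)u(t)x(t)\,dt,\qquad d\gamma=\lambda u\gamma\,dW,\quad\gamma(0)=1.
\]
Since $x(t)=\int_0^te^{W_t-W_s-(t-s)/2}u(s)\,ds\ge0$, the control $\bar u$ is optimal when $\lambda\ge0$. In this example, therefore, \eqref{second} decides exactly whether $\bar u$ is optimal.

\end{document}
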